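\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\pen}{pen}
\newcommand{\bs}{\boldsymbol}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\bf The Price of Not Knowing the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Regularized estimators of many normal means are usually tuned within a one-parameter family, and guarantees for richer families rest on moment conditions on the means. This article drops both restrictions. We ask (i) which families of componentwise estimators have an oracle that can be matched uniformly over all mean vectors, and (ii) what it costs to match the best penalty function. For (i), we show that the minimax regret of an arbitrary family converges, and we identify the limit with a combinatorial quantity. This gives a necessary and sufficient condition for uniform risk consistency. For (ii), we show that the minimax regret against all separable convex penalties is of exact order $n^{-4/5}\log n$. If the amount of shrinkage may have $k\le\sqrt n$ monotone pieces, which admits pretest and the usual non-convex penalties at $k=3$, the exact order is $(k/n)^{4/5}\log n$. One explicit estimator, defined by a convex program, attains the optimal rate for every fixed $k$.
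\end{abstract}

\section{Introduction}

A researcher who holds noisy estimates of many effects has to decide how to shrink them. Ridge, lasso and pretest correspond to three penalty functions, and any of them can be the best of the three. Abadie and Kasy (2017) show that in high dimension the data can make this choice. For each of the three families, a data-driven regularization parameter has risk uniformly close to that of the oracle parameter. They contrast this with the impossibility results of Leeb and P\"otscher (2006) in fixed dimension.

Their result leaves open how far the benefit of high dimension reaches. A researcher has no particular reason to stop at three penalties, and would like to do as well as the best penalty of any reasonable shape. Their uniformity also holds only under a bound on the fourth moment of the effects. Such a bound is not innocuous: their own series regression sets aside three very large coefficients, one of them near 3000. Nonparametric empirical Bayes methods compete with all shrinkage functions, but they too need the means to be concentrated. This article determines what can be achieved when nothing is assumed about the means.

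\paragraph{Setup}
We observe independent $X_i\sim N(\mu_i,1)$, $i=1,\ldots,n$. A family $\M$ of functions $m:\R\to\R$ defines componentwise estimators $m(X_i)$. An oracle who knows the means picks the member of $\M$ with the smallest mean squared error. The minimax regret $\Delta_n(\M)$ is the smallest excess over the oracle's risk that a feasible estimator can guarantee for all mean vectors in $\R^n$.

\paragraph{The limit of regret}
Our first result concerns an arbitrary family $\M$, with no smoothness, boundedness or parametric structure. We prove that $\Delta_n(\M)$ converges to a number $\kappa(\M)$ defined by a shattering condition. Informally, $\kappa(\M)$ is the largest advantage that the oracle has in a one-dimensional problem which the family can reproduce, independently, at arbitrarily many places on the line. Such reproduction is therefore the only obstacle to uniform risk consistency. Every family of finite Vapnik--Chervonenkis dimension has $\kappa=0$. At the other extreme, allowing the penalty an arbitrarily small negative curvature gives $\kappa=1$, the largest possible value.

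\paragraph{Data-driven choice of the shrinkage function}
Our second result gives the exact price of not knowing the penalty. For the family $\mathcal C$ generated by all convex penalties,
\[
\Delta_n(\mathcal C)\asymp n^{-4/5}\log n .
\]
More generally, let $\M_k$ consist of the functions for which $x-m(x)$ has at most $k$ monotone pieces. Then $\Delta_n(\M_k)\asymp (k/n)^{4/5}\log n$, uniformly over $1\le k\le\sqrt n$. The upper bound is attained by a penalized version of Stein's risk estimate. A single estimator thus matches ridge, lasso, elastic net, pretest, SCAD, MCP and all $\ell_q$ penalties, each tuned by an oracle, at every mean vector and at a rate well below $n^{-1/2}$.

\paragraph{Roadmap}
Section \ref{sec:setup} fixes notation and reviews related work. Section \ref{sec:limit} characterizes the limit of regret. Section \ref{sec:rate} constructs the estimator and states the matching bounds. Section \ref{sec:disc} treats non-separable penalties and returns to the comparison with fixed dimension. Section \ref{sec:concl} concludes. All proofs are in the appendix.

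\section{Setup}\label{sec:setup}

Let $X_i=\mu_i+Z_i$, where the $Z_i$ are independent standard normal variables and $\bs\mu=(\mu_1,\ldots,\mu_n)\in\R^n$ is fixed and unknown. We take $n\ge2$. We write $Z$ for a generic standard normal variable, $\phi$ for its density, and $\phi_\sigma$ for the $N(0,\sigma^2)$ density. The symbol $[y]_B$ denotes $y$ clipped to $[-B,B]$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\paragraph{Componentwise estimators}
A \emph{rule} is a Borel function $m:\R\to\R$. Its \emph{residual}, $g(x)=x-m(x)$, is the amount by which it shrinks the observation $x$. A \emph{family} is a non-empty set of rules.

\paragraph{Loss, risk and regret}
The componentwise risk of a rule at $t\in\R$ is $R(m,t)=E[(m(t+Z)-t)^2]$. Whenever it is finite, expanding the square gives
\begin{equation}\label{eq:risk}
R(m,t)=1+\int\big(g(x)^2\phi(x-t)+2g(x)\phi'(x-t)\big)\,dx .
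\end{equation}
The compound risk of a rule is $R_n(m,\bs\mu)=n^{-1}\sum_iR(m,\mu_i)$. The Bayes risk of a distribution $\pi$ on $\R$ is $v(\pi)=\inf_m\int R(m,t)\,d\pi(t)$. For a general estimator $\widehat{\bs\mu}$, let $R_n(\widehat{\bs\mu},\bs\mu)=n^{-1}E\|\widehat{\bs\mu}-\bs\mu\|^2$. The minimax regret of a family is
\[
\Delta_n(\M)=\inf_{\widehat{\bs\mu}}\ \sup_{\bs\mu\in\R^n,\ m\in\M}\ \big(R_n(\widehat{\bs\mu},\bs\mu)-R_n(m,\bs\mu)\big)_+ ,
\]
where pairs with $R_n(m,\bs\mu)=\infty$ are ignored. The estimator need not belong to $\M$. It may be randomized, since averaging over the randomization cannot increase risk. The choice $\widehat{\bs\mu}=\bs X$ shows that $\Delta_n(\M)\le1$.

\subsection{Examples}

A penalty defines the rule $m(x)=\argmin_u\{(x-u)^2/2+\pen(u)\}$.

\paragraph{Convex penalties}
Let $\mathcal C$ be the family generated by the proper, lower semicontinuous, convex penalties. It consists exactly of the nondecreasing 1-Lipschitz rules (Moreau, 1965). It contains ridge, lasso, elastic net and the $\ell_q$ penalties with $q\ge1$, for all regularization parameters and all shrinkage targets.

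\paragraph{Non-convex penalties}
Let $\M_k$ be the family of rules for which $\R$ can be divided into at most $k$ intervals, with the residual monotone on each. Jumps are allowed anywhere. We have $\mathcal C\subset\M_1$. The family $\M_3$ contains pretest, $m(x)=x1(|x|>\lambda)$, as well as SCAD, MCP and the $\ell_q$ penalties with $q<1$.

\subsection{Statistical literature}

Oracle inequalities that hold on all of $\R^n$ are classical for linear shrinkage and for soft thresholding; see Donoho and Johnstone (1995). Abadie and Kasy (2017) treat one-parameter families that are monotone in the parameter, under moment and bracketing conditions. Jiang (2026) proves oracle consistency, under regularity conditions, for a wider parametric class of shrinking and thresholding rules.

Competition with all rules goes back to Robbins (1951). Risk bounds for normal means are due to Zhang (1997), Brown and Greenshtein (2009) and Jiang and Zhang (2009), and more recently to Ghosh et al.\ (2025) for minimizers of Stein's risk estimate and to Ignatiadis and Kankanala (2026) for Bayes procedures. These bounds restrict the range or the tails of the means. Proposition \ref{prop:nonconvex} shows that some restriction is unavoidable for that benchmark. We borrow the use of a Fourier kernel from Zhang (1997). Our lower bound perturbs a normal prior, as in Polyanskiy and Wu (2021), but the spread of our prior grows polynomially with $n$.

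Celentano (2019) relates symmetric convex penalties to separable ones and studies their ability to adapt to the distribution of the means. Feng et al.\ (2024) describe the best monotone approximation to a score function through a concave majorant, and Lewis et al.\ (2025) study minimax estimation of the score of a log-concave density. The concave majorant is the first step of our Lemma \ref{lem:approx}. Here, however, the marginal density is an arbitrary normal mixture, and only the competitor is constrained in shape. Our penalty is a group penalty in the sense of Yuan and Lin (2006), and plays a role similar to that of the taut string in Davies and Kovac (2004).

Section \ref{sec:limit} is in the tradition of combinatorial characterizations of learnability, such as Alon et al.\ (1997) and Bressan et al.\ (2025). Its covering lemma adapts the disambiguation argument of Alon et al.\ (2021) to larger alphabets. We are not aware of an earlier characterization for the compound problem, or of an earlier minimax rate for $\mathcal C$ or $\M_k$.

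\section{The limit of regret}\label{sec:limit}

With one observation, an oracle who sees $\mu_1$ before choosing a rule generally beats every feasible estimator. With many observations, the oracle must serve all components with the same rule. Whether it keeps its advantage depends on how freely the behavior of the rule in one region can be combined with its behavior in others.

\subsection{General characterization}

A \emph{template} is a pair $(\pi,r)$, where $\pi$ is a distribution on $\R$ with finite support and $r$ assigns a finite target risk to each support point. Its \emph{gap} is $v(\pi)-\int r\,d\pi$. If the gap is positive, no single rule meets all the targets.

Let $\eta>0$. We say that $\M$ \emph{replicates} $(\pi,r)$ with tolerance $\eta$ if for every $d$ there are shifts $a_1,\ldots,a_d\in\R$ with the following property. For every choice of support points $t_1,\ldots,t_d$ of $\pi$, there are a rule $m\in\M$ and numbers $u_1,\ldots,u_d$ such that
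\begin{equation}\label{eq:rep}
|u_j-a_j-t_j|\le\eta\quad\text{and}\quad R(m,u_j)\le r(t_j),\qquad j=1,\ldots,d .
\end{equation}
Let $\kappa_\eta(\M)$ be the supremum of zero and the gaps of all such templates. It can only decrease as $\eta$ decreases, so we may define $\kappa(\M)=\lim_{\eta\downarrow0}\kappa_\eta(\M)$.

\begin{theorem}[Characterization of limiting regret]\label{thm:limit}
For every family $\M$, we have $\Delta_n(\M)\ge\kappa(\M)$ for all $n$, and
\[
\lim_{n\to\infty}\Delta_n(\M)=\kappa(\M).
\]
In particular, the oracle for $\M$ can be matched asymptotically, uniformly over all mean vectors, if and only if $\kappa(\M)=0$.
\end{theorem}

The upper bound does not come from estimating the risk of every rule in $\M$, since no uniform law of large numbers is available for a general family. We instead cut the line into windows and sort the rules into $\exp(O(\log^2n))$ groups. On each occupied window, all rules in a group are matched, up to about $\kappa(\M)$, by one substitute rule. The data then choose among the substitutes.

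\subsection{Two consequences}

Recall that a class of functions is a VC-subgraph class if its subgraphs do not shatter arbitrarily large finite sets.

\begin{corollary}[Families of finite dimension]\label{cor:vc}
If $\M$ is a VC-subgraph class, then $\Delta_n(\M)\to0$.
\end{corollary}

Suppose that $m(x,\lambda)$ is monotone in $\lambda$ for each $x$. Each indicator $1(y<m(x,\lambda))$ then switches at most once as $\lambda$ grows, so no two points are shattered. Under normality, this first condition of Theorem 3 in Abadie and Kasy (2017) is therefore enough by itself for the oracle risk to be attainable.

For $\beta>0$, let $\mathcal C_\beta$ be the family of nondecreasing $(1+\beta)$-Lipschitz rules. It corresponds to penalties with curvature at least $-\beta/(1+\beta)$. Let $\mathcal B_B$ be the family of rules that move no observation by more than $B$, in the spirit of Efron and Morris (1971).

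\begin{proposition}[Unattainable oracles]\label{prop:nonconvex}
For all $n$ and all $\beta,B>0$,
\[
\Delta_n(\mathcal C_\beta)=1\qquad\text{and}\qquad\Delta_n(\mathcal B_B)=1-E\big[(|Z|-B)_+^2\big].
\]
\end{proposition}

A bound on the size of the non-convexity is thus of no help. The next section shows that a bound on the number of changes of direction is what matters.

\section{Data-driven choice of the shrinkage function}\label{sec:rate}

Let $f(x)=n^{-1}\sum_i\phi(x-\mu_i)$ be the average density of the observations. By \eqref{eq:risk}, a rule with residual $g\in L^2(f)$ has compound risk $1+Q(g)$, where
\[
Q(g)=\int\big(g^2f+2gf'\big).
\]
One might try to minimize Stein's unbiased estimate of $Q$, namely $n^{-1}\sum_i(g(X_i)^2-2g'(X_i))$, over $\mathcal C$. This fails. The infimum is approached by residuals that have slope one in tiny neighborhoods of the observations and are nearly zero everywhere. We smooth the estimate of risk instead, and penalize the places at which $g$ varies.

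\subsection{The estimator}

Fix a number $N\in[1,n^{3/5}]$ and put
\[
\omega=100\sqrt{\log n},\qquad \tau=\omega n^{-9/10},\qquad \rho_0=\frac{\omega}{N},\qquad K(y)=\frac{\sin(\omega y)}{\pi y}\,e^{-100y^2}.
\]
For $j\in\mathbb Z$, define the window $I_j=[(j-1)/\omega,(j+1)/\omega]$ and the local oscillation $\osc_j(g)=\min_{b\in\R}\|g-b\|_{L^2(I_j)}$.

Assign each index to a set $A$ independently with probability $1/2$. Compute
\[
\widehat f(x)=\frac2n\sum_{i\in A}K(x-X_i),\qquad q=\max(\widehat f,\tau),\qquad \lambda_j=\frac{\omega}{\sqrt n}\,\rho_0^{1/10}\,q(j/\omega)^{2/5},
\]
and
\begin{equation}\label{eq:program}
\widehat g=\argmin_{g\in L^2(\R)}\ \int\big(g^2q+2g\widehat f'\big)+2\sum_j\lambda_j\osc_j(g).
\end{equation}
The objective is strongly convex and lower semicontinuous, so it has a unique minimizer. For $i\notin A$, set $\widehat\mu_i=X_i-[\widehat g(X_i)]_\omega$. Estimate the remaining components in the same way, with $A$ and its complement exchanged. We call the result $\widehat{\bs\mu}^N$.

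\subsection{Uniform risk bounds}

\begin{theorem}[Oracle inequality]\label{thm:upper}
For all $n\ge2$, $N\in[1,n^{3/5}]$, $k\ge1$ and $\bs\mu\in\R^n$,
\[
R_n(\widehat{\bs\mu}^N,\bs\mu)\le\inf_{m\in\M_k}R_n(m,\bs\mu)+C\,\frac{\log n}{n}\Big(N+k\,(n/N)^{1/4}\Big).
\]
In particular, for $N=n^{1/5}$ the remainder is at most $Ck\,n^{-4/5}\log n$, simultaneously for all $k$.
\end{theorem}

The theorem follows from two lemmas. Call a Borel function $h$ a \emph{comparison function} if $|h|\le\omega$ and $h=0$ wherever $f<2\tau$. Let $p=\max(f,\tau)$ and $p_j=p(j/\omega)$. Put $w_j=|b|/\omega$ if $h$ equals a constant $b$ almost everywhere on $I_j$, and $w_j=1$ otherwise. The complexity of $h$ is
\[
W(h)=\sum_jw_j\,(\rho_0/p_j)^{1/5}.
\]
In essence, it counts the windows on which $h$ varies, with a higher charge where data are scarce.

\begin{lemma}[Estimation]\label{lem:est}
For every comparison function $h$,
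\[
R_n(\widehat{\bs\mu}^N,\bs\mu)\le1+Q(h)+C\,\frac{\omega^2}{n}\big(N+W(h)\big).
\]
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
Let $g\in L^2(f)$ be the residual of a rule in $\M_k$. There is a random comparison function $h$, independent of the data, such that
\[
E[Q(h)]\le Q(g)+C\,\frac{\omega^2}{n}\,k\,(n/N)^{1/4},\qquad E[W(h)]\le C\big(N+k\,(n/N)^{1/4}\big).
\]
\end{lemma}

Lemma \ref{lem:approx} takes the place of a moment condition. On a stretch where an optimal monotone residual is large, it can vary on only a few windows. Where it is small, it can be rounded to a short staircase. The rounding is random and unbiased, so its cost is quadratic in the step size, however irregular $f$ may be.

\subsection{The minimax rate}

\begin{theorem}[The price of not knowing the penalty]\label{thm:minimax}
There are absolute constants $c,C,n_0$ such that, for $n\ge n_0$ and $1\le k\le\sqrt n$,
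\[
c\,(k/n)^{4/5}\log n\ \le\ \Delta_n(\M_k)\ \le\ C\,(k/n)^{4/5}\log n .
\]
Moreover, $c\,n^{-4/5}\log n\le\Delta_n(\mathcal C)\le C\,n^{-4/5}\log n$.
\end{theorem}

A rough calculation for $k=1$ explains the exponent. Suppose the means are spread over an interval of length $\ell$. Learning the residual on one window costs about $\omega^2/n$, so learning it on all windows costs $\omega^3\ell/n$. A useful monotone residual has size about $1/\ell$, so a staircase with $M$ steps costs $(\ell M)^{-2}+M\omega^2/n$. The first cost grows with $\ell$ and the second falls. They meet at $\omega\ell\approx M\approx n^{1/5}$. The means in our lower bound are accordingly spread over a range of order $n^{1/5}/\sqrt{\log n}$, a case that any fixed moment bound excludes.

\section{Discussion and Extensions}\label{sec:disc}

\subsection{Realized loss and non-separable penalties}

The oracle above minimizes risk. A stronger oracle sees both $\bs\mu$ and $\bs X$ and minimizes realized loss. The same estimator matches it too, with a larger remainder that we do not claim to be sharp.

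\begin{corollary}[Comparison in hindsight]\label{cor:loss}
For $N=n^{1/5}$, all $k\ge1$ and all $\bs\mu\in\R^n$,
\[
R_n(\widehat{\bs\mu}^N,\bs\mu)\le E\Big[\inf_{m\in\M_k}\frac1n\sum_i(m(X_i)-\mu_i)^2\Big]+\frac{Ck\log n}{\sqrt n}.
\]
Consequently, let $\widetilde{\bs\mu}=\argmin_{\bs u}\{\|\bs X-\bs u\|^2/2+\pen(\bs u)\}$, where the penalty on $\R^n$ is proper, lower semicontinuous, convex and permutation invariant, and may be chosen as a function of $(\bs X,\bs\mu)$. Then $R_n(\widehat{\bs\mu}^N,\bs\mu)\le R_n(\widetilde{\bs\mu},\bs\mu)+C\log n/\sqrt n$.
\end{corollary}

This covers, for instance, sorted-$\ell_1$ penalties with any choice of their $n$ weights.

\subsection{Comparison with fixed dimension}

Abadie and Kasy (2017) reconcile their findings with those of Leeb and P\"otscher (2006) by observing that the distribution of the means is learned as $n$ grows. Without moment conditions that distribution need not be learned, because every mean may be isolated from all the others. Theorem \ref{thm:limit} shows that learning it is not necessary. A template with a positive gap is a one-dimensional impossibility result for regret. It carries over to high dimension exactly when the family can replicate it.

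\section{Conclusion}\label{sec:concl}

With many normal means, a researcher need not commit to a penalty or assume anything about the size of the effects. The best convex penalty can be matched at a cost of order $n^{-4/5}\log n$, and no estimator can guarantee a smaller order. Allowing the usual non-convex penalties changes only the constant. For general families, the limiting regret is $\kappa(\M)$.

The analysis has limits. It assumes independent normal errors with known variance. The constants in \eqref{eq:program} were chosen to simplify the proofs, and we make no claim about performance in small samples. Finally, our estimators match the risk of the best member of a family but need not belong to it. Procedures that are required to report a member of the family may have larger regret.

\appendix
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
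\section*{Appendix: Proofs}

We begin with some facts about clipping. Write $\bar B=(1+B)^2$. To \emph{clip} a rule is to replace its residual $g$ by $[g]_B$.

\begin{lemma}\label{lem:clip}
(i) For all $y,z$, $(z-[y]_B)^2\le(z-y)^2+(|z|-B)_+^2$. Also $E[(|Z|-B)_+^2]\le e^{-B^2/2}$, so clipping raises $R(m,t)$ by at most $e^{-B^2/2}$.

(ii) For $m\in\mathcal B_B$, the function $R(m,\cdot)$ is bounded by $\bar B$ and is $\bar B$-Lipschitz.

(iii) If $T\sim\pi$, $T'\sim\pi'$ and $P(|T-T'|>\eta)\le\gamma$, then $v(\pi)\le v(\pi')+e^{-B^2/2}+\bar B(\eta+\gamma)$.
\end{lemma}

\pf{Proof}
Clipping moves $y$ away from $z$ only if both lie beyond the same endpoint of $[-B,B]$, and then the left side in (i) equals $(|z|-B)^2$. The expectation bound follows from $\phi(B+y)\le e^{-B^2/2}\phi(y)$ for $y\ge0$. Part (ii) follows from \eqref{eq:risk}, since $\|\phi'\|_1\le1$ and $\|\phi''\|_1\le1$. For (iii), clip the Bayes rule for $\pi'$ and apply (ii).\done

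\medskip
The next lemma is used in the proof of Theorem \ref{thm:limit}. Let $\mathcal A$ be a finite set and $S\subset\mathcal A$. A set $V\subset\mathcal A^l$ \emph{$S$-shatters} a set $E$ of coordinates if the restriction of $V$ to $E$ contains $S^E$.

\begin{lemma}\label{lem:cover}
Suppose that some subsets of $\mathcal A$, each with at least two elements, are declared hard. Let $l\le n$, and suppose that $H\subset\mathcal A^l$ does not $S$-shatter any $d$ coordinates for any hard $S$. Then $H$ is covered by at most $\exp(C'\log^2n)$ boxes $S_1\times\cdots\times S_l$ with no hard side, where $C'$ depends only on $|\mathcal A|$ and $d$.
\end{lemma}

\pf{Proof}
If no set is hard, one box suffices. Otherwise, for $V\subset H$, let $\nu_S(V)$ be the number of coordinate sets that $V$ $S$-shatters, and let $\Phi(V)=\prod_{S\text{ hard}}\nu_S(V)$. A non-empty $V$ shatters the empty set, so $1\le\Phi(V)\le(n+1)^{d2^{|\mathcal A|}}$.

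Fix a coordinate $i$ and let $V_a=\{y\in V:y_i=a\}$. A set that is $S$-shattered by $V_a$ omits $i$ and is $S$-shattered by $V$. If it is $S$-shattered by $V_a$ for every $a\in S$, then its union with $\{i\}$ is also $S$-shattered by $V$. Hence
\[
\sum_{a\in S}\nu_S(V_a)\le(|S|-1)\,\nu_S(V).
\]
Every hard $S$ therefore contains an $a$ with $\Phi(V_a)\le(1-1/|\mathcal A|)\Phi(V)$. It follows that the set
\[
S(V,i)=\{a:\Phi(V_a)>(1-1/|\mathcal A|)\Phi(V)\}
\]
is not hard.

Given $y\in H$, start with $V=H$ and go through the coordinates in order. If $y_i\in S(V,i)$, put $S_i=S(V,i)$ and leave $V$ unchanged. Otherwise put $S_i=\{y_i\}$, record the pair $(i,y_i)$, and replace $V$ by $V_{y_i}$. The resulting box contains $y$ and is determined by the recorded pairs. Since $y$ stays in $V$, there are at most $|\mathcal A|2^{|\mathcal A|}d\log(n+1)$ records. Each takes one of at most $n|\mathcal A|$ values, which gives the count.\done

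\pf{Proof of Theorem \ref{thm:limit}}
Write $\kappa=\kappa(\M)$ and $\kappa_\eta=\kappa_\eta(\M)$.

\emph{Lower bound.} Let $(\pi,r)$ be replicated with tolerance $\eta$, and take shifts $a_1,\ldots,a_d$. Draw $\bs T=(T_1,\ldots,T_d)$ with independent components from $\pi$, and let $m$ and $u_1,\ldots,u_d$ satisfy \eqref{eq:rep} for this pattern. Independently, draw $J_1,\ldots,J_n$ uniformly from $\{1,\ldots,d\}$ with replacement, and put $\mu_i=u_{J_i}$. Then $E[R_n(m,\bs\mu)]\le\int r\,d\pi$.

Reveal the $J_i$ to the estimator and let $Y_i=X_i-a_{J_i}$. Fix $i$, and let $\mathcal D=(J_l,Y_l)_{l\ne i}$. The conditional means of the $Y_l$ are bounded by a number $b$ that depends only on $\pi$ and $\eta$. The mutual information $I(\bs T;\mathcal D)$ is therefore at most $nb^2/2$. By independence of the $T_j$, we have $\sum_jI(T_j;\mathcal D)\le nb^2/2$. By Pinsker's inequality, the law of $T_{J_i}$ given $(\mathcal D,J_i)$ is within expected total variation distance $b\sqrt{n/d}$ of $\pi$.

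Given $(\mathcal D,J_i)$, estimating $\mu_i$ amounts to estimating $\mu_i-a_{J_i}$ from $Y_i$, and $|\mu_i-a_{J_i}-T_{J_i}|\le\eta$. Lemma \ref{lem:clip}(iii) gives
\[
E[(\widehat\mu_i-\mu_i)^2]\ge v(\pi)-e^{-B^2/2}-\bar B\big(\eta+b\sqrt{n/d}\big).
\]
Letting $d\to\infty$ and taking the supremum over templates yields $\Delta_n(\M)\ge\kappa_\eta-e^{-B^2/2}-\bar B\eta$. Now let $\eta\to0$ and then $B\to\infty$.

\emph{Upper bound, step 1: local substitutes.} Fix $\epsilon\in(0,1)$. Choose $B$ such that $e^{-B^2/2}\le\epsilon$ and $2B\,E[(|Z|-B)_+]\le\epsilon$. Choose $\eta$, the reciprocal of an integer, such that $\bar B\eta\le\epsilon$ and $\kappa_\eta\le\kappa+\epsilon$. Let $L$ be a positive integer and $\mathcal T=\{0,\eta,\ldots,L-\eta\}$. Below, $C_\epsilon$ denotes constants that depend on $\epsilon$ but not on $L$ or $n$.

For $m\in\M$ and $a\in\mathbb Z$, define the \emph{profile} of $m$ at $a$ as the following function $r$ on $\mathcal T$. Take the infimum of $R(m,\cdot)$ over $[a+t,a+t+\eta)$. If it exceeds $\bar B$, put $r(t)=\infty$. Otherwise let $r(t)$ be the smallest multiple of $\epsilon$ strictly above it. The set $\mathcal A$ of profiles that occur is finite.

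For $S\subset\mathcal A$, let $r_S$ be the pointwise minimum of its members, with $r_\emptyset=\infty$. Call $S$ easy if there is $m_S\in\mathcal B_B$ with $R(m_S,t)\le r_S(t)+\kappa+3\epsilon$ for all $t\in\mathcal T$, and hard otherwise. The empty set is easy. So is a singleton: shift and clip a rule with that profile, and use Lemma \ref{lem:clip}. If $S$ is easy and contains the profile of $m$ at $a$, then Lemma \ref{lem:clip}(ii) gives
\begin{equation}\label{eq:subst}
R(m_S,u-a)\le R(m,u)+\kappa+5\epsilon,\qquad u\in[a,a+L).
\end{equation}
Where the profile is infinite, this holds because $R(m,u)>\bar B$.

Let $S$ be hard. Consider the vectors, indexed by $\{t:r_S(t)<\infty\}$, that lie above the risk vector of some rule in $\mathcal B_B$. They form a convex set, which is disjoint from the orthant below $r_S+\kappa+3\epsilon$. A separating hyperplane gives a distribution $\pi$ on these points with
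\[
\int R(m,t)\,d\pi(t)\ge\int r_S\,d\pi+\kappa+3\epsilon\qquad\text{for all }m\in\mathcal B_B .
\]
By Lemma \ref{lem:clip}(i), the template $(\pi,r_S)$ has gap at least $\kappa+2\epsilon>\kappa_\eta$. It is therefore not replicated with tolerance $\eta$. Now, if $\M$ realizes every $S$-valued pattern of profiles at integers $a_1,\ldots,a_d$, then \eqref{eq:rep} holds for these shifts: at $a_j$, choose a profile that attains $r_S(t_j)$. Since there are finitely many hard sets, there is a $d$ such that this happens for no hard $S$ and no $d$ integers.

\emph{Step 2: candidates.} Draw an offset uniformly from $\{0,\ldots,L-1\}$. Cut the line into the windows $[a,a+L)$ with $a$ congruent to the offset modulo $L$. Two points at distance $y$ fall in different windows with probability at most $(y+1)/L$.

At most $n$ windows contain observations. Apply Lemma \ref{lem:cover} to the profiles of $\M$ at the left endpoints of these windows. Each box defines a candidate rule in $\mathcal B_B$. On an occupied window with left endpoint $a$ and side $S$, it equals $a+m_S(x-a)$. Elsewhere it is the identity.

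Fix $m\in\M$ and take the candidate whose box contains the profiles of $m$. If the window of $\mu_i$ is occupied, the candidate's risk at $\mu_i$ exceeds the bound \eqref{eq:subst} by at most the expectation of $(|Z|+B)^2$ on the event that $\mu_i+Z$ leaves that window. Averaged over the offset, this is at most $C_\epsilon/L$. The window of $\mu_i$ is unoccupied with probability at most $2/L$, and the risk is then at most $\bar B$. Thus
\begin{equation}\label{eq:cand}
E\Big[\min_{\text{candidates }m'}R_n(m',\bs\mu)\Big]\le R_n(m,\bs\mu)+\kappa+5\epsilon+C_\epsilon/L .
\end{equation}

\emph{Step 3: selection.} Choose $\sigma>0$ with $2B\|\phi'_{\sqrt{1+\sigma^2}}-\phi'\|_1\le\epsilon$. For a fixed rule $m'\in\mathcal B_B$ with residual $g$, put
\[
U_i(g)=g(X_i)^2-2(g*\phi_\sigma)'(X_i),\qquad V_i(g)=g(X_i)^2-2[Z_i]_B\,g(X_i).
\]
Both are bounded by $C_\epsilon$. By \eqref{eq:risk} and the choice of $B$, both have mean within $\epsilon$ of $R(m',\mu_i)-1$. Our estimator applies the candidate that minimizes $\sum_iU_i(g)$.

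Condition on the offset and on the window of each $X_i$. The list of candidates is then fixed, and the $X_i$ remain independent. If the window of $X_i$ has probability $1-\gamma_i$ under $N(\mu_i,1)$, conditioning changes the means of $U_i(g)$ and $V_i(g)$ by at most $C_\epsilon\gamma_i$. Moreover, $E[\gamma_i]\le3/L$, because this is the probability that two independent copies of $X_i$ fall in different windows.

Let $\zeta$ be the largest deviation, over all candidates, of the averages of $U_i(g)$ and $V_i(g)$ from their unconditional means computed with $g$ held fixed. Hoeffding's inequality gives $E[\zeta]\le C_\epsilon/L+O(\log n/\sqrt n)$, uniformly in $\bs\mu$. For the selected candidate, the average of $V_i(g)$ is at most $\min_{m'}R_n(m',\bs\mu)-1+3\epsilon+3\zeta$. Finally,
\[
(Z_i-g(X_i))^2\le Z_i^2+V_i(g)+2B(|Z_i|-B)_+ .
\]
With \eqref{eq:cand}, this gives $\limsup_n\Delta_n(\M)\le\kappa+9\epsilon+C_\epsilon/L$. Let $L\to\infty$ and then $\epsilon\to0$.\done

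\pf{Proof of Corollary \ref{cor:vc}}
Fix $B$ and $\epsilon>0$. The clipped residuals of $\M$ form a uniformly bounded VC-subgraph class. At each radius, their $L^2(P)$ covering numbers are therefore bounded uniformly over probability measures $P$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemma 2.6.18).

Let $(\pi,r)$ be replicated with tolerance $\eta$, and take shifts $a_1,\ldots,a_d$. Let $P$ be the uniform mixture of the laws $N(a_j+t,1)$ over all $j$ and all support points $t$. For two rules in $\mathcal B_B$, the risks at $u$ differ by at most $2(1+B)$ times their distance in $L^2(N(u,1))$. Hence there is a finite subset of $\mathcal B_B$, of size bounded independently of $d$, such that for every pattern some member $m'$ satisfies
\[
\frac1d\sum_jR(m',a_j+t_j)\le\frac1d\sum_jr(t_j)+e^{-B^2/2}+\bar B\eta+\epsilon .
\]
Draw the $t_j$ independently from $\pi$. For each fixed $m'$, the left side has mean at least $v(\pi)$ and variance at most $\bar B^2/d$. Letting $d\to\infty$ shows that the gap is at most $e^{-B^2/2}+\bar B\eta+\epsilon$. So $\kappa(\M)=0$.\done

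\pf{Proof of Proposition \ref{prop:nonconvex}}
Let $\pi$ have finite support, and take shifts $a_j=jb$ with $b$ large. Given a pattern, put $u_j=a_j+t_j$ and $g(x)=[x-u_j]_B$ for $|x-u_j|\le b/4$. Interpolate linearly between these intervals, and extend $g$ by constants. For large $b$, the rule $x-g(x)$ lies in $\mathcal C_\beta\cap\mathcal B_B$, and its risk at every $u_j$ is at most $E[(|Z|-B)_+^2]+\epsilon$. Both families thus replicate $\pi$ with this constant target.

The prior $N(0,\sigma^2)$ has Bayes risk $\sigma^2/(1+\sigma^2)$. By Lemma \ref{lem:clip}(iii), finitely supported priors can therefore have Bayes risk arbitrarily close to one. Theorem \ref{thm:limit} now gives the lower bound $1-E[(|Z|-B)_+^2]$ for both families. For $\mathcal C_\beta$, let $B\to\infty$. The estimator $\bs X$ gives both upper bounds, since every rule in $\mathcal B_B$ has risk at least $E[(|Z|-B)_+^2]$.\done

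\medskip
The remaining proofs use the notation of Section \ref{sec:rate}. Let $s=-f'/f$. If $I$ is a uniformly drawn index, then $s(x)=E[Z_I\mid X_I=x]$ and $E[e^{Z_I^2/2}\mid X_I=x]=\phi(0)/f(x)$. Jensen's inequality gives the known bound $s^2\le2\log(1/f)$; compare Jiang and Zhang (2009). Since $\tau\ge1/n$,
\begin{equation}\label{eq:harnack}
|s|\le\omega/70\ \text{ on }\{f\ge\tau\},\qquad\text{and hence}\qquad\sup_{I_j}p\le e^{1/35}\inf_{I_j}p .
\end{equation}
Let $\tilde f(x)=(2/n)\sum_{i\notin A}\phi(x-\mu_i)$, so that $E[\tilde f]=f$.

\begin{lemma}\label{lem:noise}
Let $\xi$ be any of $\widehat f-f$, $\tilde f-f$ and $\widehat f-\tilde f$, and let $D^2=\xi^2+(\xi'/\omega)^2$. For $r\in\{6,20\}$,
\begin{equation}\label{eq:moment}
\int\frac{E[D^{2r}]}{p^{r-1}}\le C\Big(\frac\omega n\Big)^r .
\end{equation}
Moreover, the event $\mathcal E$ that $|\widehat f-f|\le p/8$ and $|\tilde f-f|\le p/8$ on all of $\R$ has probability at least $1-C/n$.
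\end{lemma}

\pf{Proof}
It suffices to treat the first two choices of $\xi$. We have $K^2+(K'/\omega)^2\le C\omega\beta$, where $\beta(y)=\omega(1+\omega|y|)^{-2}e^{-198y^2}$. Also $\phi^2+\phi'^2\le C\phi$. Put $\bar f=f+\beta*f$. After centering, each of $\xi(x)$ and $\xi'(x)/\omega$ is a sum of independent terms bounded by $C\omega/n$, with total variance at most $C\omega\bar f(x)/n$. By Rosenthal's inequality, its moment of order $2r$ is at most
\[
C(\omega\bar f/n)^r+C(\omega/n)^{2r-1}\bar f .
\]
Since $p\ge f$ and $p\ge\omega/n$, division by $p^{r-1}$ leaves at most $C(\omega/n)^r(\bar f^r/f^{r-1}+\bar f)$. The function $(a,b)\mapsto a^r/b^{r-1}$ is jointly convex, so
\[
\int\frac{f(x-y)^r}{f(x)^{r-1}}\,dx\le\int\frac{\phi(x-y)^r}{\phi(x)^{r-1}}\,dx=e^{r(r-1)y^2/2}\le e^{190y^2}.
\]
Because $\int\beta(y)e^{190y^2}dy\le2$, Jensen's inequality gives $\int\bar f^r/f^{r-1}\le C$. This bounds the centered part.

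Only $\widehat f$ has a bias, and it is an average of translates of $K*\phi-\phi$. The Fourier transform of $K$ at $t$ is $P(|t+\sqrt{200}Z|\le\omega)$. For $|t|\le\omega/2$, it is within $2e^{-\omega^2/1600}\le2n^{-6}$ of one. The Fourier transform of $K*\phi-\phi$ is therefore bounded by $Cn^{-6}e^{-t^2/4}$ everywhere. So the bias and its derivative have $L^2$ and $L^\infty$ norms at most $Cn^{-6}$. Since $p\ge1/n$, they too satisfy \eqref{eq:moment}.

For the last claim, $\sup_{I_j}|\xi|\le C\omega\int_{I_j}D$, and so $\sup_{I_j}|\xi|^{40}\le C\omega\int_{I_j}D^{40}$. Markov's inequality, \eqref{eq:harnack} and a sum over $j$ give
\[
P(\mathcal E^c)\le C\omega\,\tau^{-21}(\omega/n)^{20}=Cn^{-11/10}.
\]
\done

\pf{Proof of Lemma \ref{lem:est}}
Let $\tilde Q(g)=\int(g^2\tilde f+2g\tilde f')$. Given $A$, the function $\widehat g$ is independent of the observations outside $A$. By \eqref{eq:risk} and the symmetry between the two halves,
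\[
R_n(\widehat{\bs\mu}^N,\bs\mu)=1+E\big[\tilde Q([\widehat g]_\omega)\big],\qquad E[\tilde Q(h)]=Q(h).
\]
Both $|\tilde Q([\widehat g]_\omega)|$ and $|\tilde Q(h)|$ are at most $C\omega^2$, so the event $\mathcal E^c$ contributes at most $C\omega^2/n$. By Lemma \ref{lem:clip}(i), $\tilde Q([\widehat g]_\omega)\le\tilde Q(\widehat g)+2e^{-\omega^2/2}$. It remains to bound $\tilde Q(\widehat g)-\tilde Q(h)$ on $\mathcal E$.

On $\mathcal E$ we have $|q-p|\le p/8$ and $2q-\tilde f\ge p/2$, and $q=\widehat f$ wherever $h\ne0$. Put $u=\widehat g-h$ and $\xi=\widehat f-\tilde f$. The function $h$ is bounded with compact support, so the objective in \eqref{eq:program} is finite at $h$. By strong convexity, it exceeds its minimum there by at least $\int u^2q$. Using $\widehat g^2-h^2=u^2+2hu$, we obtain
\begin{equation}\label{eq:basic}
\tilde Q(\widehat g)-\tilde Q(h)\le-\frac12\int u^2p-2\int hu\xi-2\int u\xi'+2\sum_j\lambda_j\big(\osc_j(h)-\osc_j(\widehat g)\big).
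\end{equation}

Let $\chi_j(x)=(1-|\omega x-j|)_+$. These functions sum to one. Write $\|u\|_j$ for the norm in $L^2(I_j)$, and let $e_j^2=2\omega^2\int_{I_j}D^2$. The function $(\chi_j\xi)'$ is supported on $I_j$, has integral zero, and has $L^2$ norm at most $e_j$. Also $|h|\le w_j\omega$ almost everywhere on $I_j$. Hence
\[
\Big|\int u\xi'\Big|\le\sum_je_j\osc_j(u),\qquad\Big|\int hu\xi\Big|\le\sum_jw_je_j\|u\|_j .
\]
If $h$ is constant on $I_j$, then $\osc_j(h)-\osc_j(\widehat g)=-\osc_j(u)$. Otherwise $w_j=1$, and this difference is at most $\osc_j(u)\le\|u\|_j$. In both cases, window $j$ contributes at most
\[
2\big(2(e_j-\lambda_j)_++3w_j\lambda_j\big)\|u\|_j
\]
to the last three terms of \eqref{eq:basic}. By \eqref{eq:harnack}, $\int u^2p\ge c\sum_jp_j\|u\|_j^2$. Maximizing over each $\|u\|_j$ gives
\[
\tilde Q(\widehat g)-\tilde Q(h)\le C\sum_j\frac{w_j\lambda_j^2}{p_j}+C\sum_j\frac{(e_j-\lambda_j)_+^2}{p_j}.
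\]

On $\mathcal E$, $\lambda_j^2$ is within a constant factor of $(\omega^2/n)\rho_0^{1/5}p_j^{4/5}$. The first sum is therefore at most $C\omega^2W(h)/n$. For the second, use $(e_j-\lambda_j)_+^2\le e_j^{12}/\lambda_j^{10}$ and, by H\"older's inequality, $e_j^{12}\le C\omega^7\int_{I_j}D^{12}$. By \eqref{eq:moment} with $r=6$, the expectation of the second sum on $\mathcal E$ is at most
\[
C\,\frac{\omega^7n^5}{\omega^{10}\rho_0}\int\frac{E[D^{12}]}{p^5}\le C\,\frac{\omega^3}{n\rho_0}=C\,\frac{\omega^2N}{n}.
\]
\done

\pf{Proof of Lemma \ref{lem:approx}}
Call $\int_Ef$ the \emph{mass} of a set $E$, and $\int_E(2gs-g^2)f$ the \emph{gain} of $g$ on $E$. The total gain is $-Q(g)$. We work on the extended line, with $f(\pm\infty)=0$.

\emph{Step 1: projection.} On each interval of monotonicity, replace $g$ by the $L^2(f)$ projection of $s$ onto the functions that are monotone in the same direction. This can only raise the gain.

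The projection has a classical description; see, for example, Feng et al.\ (2024). Let $F$ be the distribution function of $f$, and let $J=f\circ F^{-1}$, so that $J'=-s\circ F^{-1}$. On the corresponding subinterval of $[0,1]$, let $\widehat J$ be the least concave majorant of $J$ if $g$ is nondecreasing, and the greatest convex minorant if $g$ is nonincreasing. The projection is $g=-\widehat J'\circ F$. Thus $H=\widehat J\circ F$ satisfies $H'=-gf$.

Call $x$ a \emph{contact point} if $H(x)=f(x)$. The contact points form a closed set that includes the endpoints of the intervals. We call the components of its complement \emph{holes}. On each hole, $g$ is constant and equals the $f$-weighted average of $s$. On the contact set, $g=s$ almost everywhere. Consequently, the gain of $g$ on any interval between contact points is $\int g^2f$. By Jensen's inequality, on any such interval
\begin{equation}\label{eq:low}
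\int g^2f\le2\omega\int|g|f+\int(|s|-\omega)_+^2f .
\end{equation}
Over the whole line, the last integral is at most $E[(|Z|-\omega)_+^2]\le e^{-\omega^2/2}$.

Set $h=0$ where $g=0$. The rest of the line divides into at most $2k$ \emph{pieces}, with contact points as endpoints, on each of which $g$ has one sign and $|g|$ is monotone. On a piece, $H$ is strictly monotone and $\int_a^b|g|f=|H(b)-H(a)|$. We construct $h$ on one piece. By reflection, we may assume that $H$ increases.

\emph{Step 2: levels.} Let $\rho$ range over the levels $4\tau,8\tau,16\tau,\ldots$. Let $S_\rho$ be the convex hull of the contact points of the piece with $f\in[\rho,2\rho]$. Let $S_*$ be the convex hull of those with $f\le4\tau$. These intervals have disjoint interiors. The rest of the piece consists of finitely many holes, which we call \emph{links}. For a link $(a,b)$, the range $(f(a),f(b))$ contains a level. These ranges are disjoint, so each band $(\rho,2\rho)$ meets at most two of them.

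To \emph{place a block} on $[a,b]$ is to set $h$ equal there to the $f$-weighted average of $s$. The gain of the block is $(f(b)-f(a))^2/\int_a^bf$, and $\int_a^b|h|f=|f(b)-f(a)|$. By the Cauchy--Schwarz inequality, non-overlapping blocks whose absolute increments of $f$ add up to $y$ have total gain at least $y^2$ divided by their total mass.

Set $h=0$ on $S_*$. Since $\int_{S_*}|g|f\le4\tau$, the gain lost is controlled by \eqref{eq:low}.

\emph{Step 3: links.} Consider a link $(a,b)$. Let $y_0<\cdots<y_l$ consist of $\max(f(a),4\tau)$, $f(b)$, and the levels between them. For $i=1,\ldots,l$, take the first point of $[a,b]$ at which $f=y_i$ and the last point before it at which $f=y_{i-1}$. Place a block between these two points. On this block, $f$ stays in one band $[\rho,2\rho]$. If $f(a)<4\tau$, place one more block, from $a$ to the first point at which $f=4\tau$. Set $h=0$ on the rest of the link.

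The increments add up to $f(b)-f(a)$, so the blocks gain at least as much as $g$ does on the link. Now reset $h=0$ on the additional block. The bound \eqref{eq:low} also holds for a block, and the increment of this one is at most $4\tau$. There is at most one such block per piece. Summed over all pieces, the gain lost here and on $S_*$ is at most
\begin{equation}\label{eq:lowtotal}
Ck\omega\tau+e^{-\omega^2/2}\le C\,\frac{\omega^2}{n}\,k\,(n/N)^{1/4},
\end{equation}
where we used $N\le n^{3/5}$.

\emph{Step 4: excursions.} Consider $S_\rho$. It is compact, and $\int_{S_\rho}|g|f\le\rho$. Call a hole in $S_\rho$ \emph{wild} if $f$ leaves $(\rho/2,5\rho/2)$ on it. By uniform continuity, there are finitely many wild holes.

If there are any, take the one nearest to the end of $S_\rho$ at which $|g|$ is largest, and let $t>0$ be the value of $|g|$ on it. Its mass is at most $\rho/t$. Let $S'$ consist of this hole and the portion of $S_\rho$ on its far side. Since $|g|\le t$ on $S'$, the gain of $g$ there is at most $t\rho$. Place two blocks in the hole, one from each endpoint to the nearest point of the hole at which $f\in\{\rho/2,5\rho/2\}$. Each has absolute increment at least $\rho/2$, so together they gain at least $\rho^2/(\rho/t)=t\rho$. We may therefore set $h=0$ on the rest of $S'$ without losing any gain.

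Let $S''=S_\rho\setminus S'$, or $S''=S_\rho$ if no hole is wild. This is an interval on which $\rho/2\le f\le5\rho/2$.

\emph{Step 5: rounding.} If $\rho>\rho_0$, set $h=g$ on $S''$. Otherwise let
\[
M=M_\rho=\big\lceil(n\rho/\omega)^{1/4}\big\rceil,\qquad\gamma=\omega/M,\qquad t_i=\gamma\,i^2/M^2\quad(0\le i\le M).
\]
Set $h=g$ where $|g|\ge\gamma$. This portion of $S''$ is an interval of mass at most $\rho/\gamma$, and hence of length at most $2M/\omega$.

Draw one variable $U$ uniformly from $[0,1]$. Where $t_i\le|g|<t_{i+1}$, let $|h|=t_{i+1}$ if $|g|-t_i>U(t_{i+1}-t_i)$, and $|h|=t_i$ otherwise. Give $h$ the sign of $g$. On this portion, $h$ is a monotone step function with at most $M$ jumps, and $E[h]=g$. The identity
\[
(y^2-i^2)\big((i+1)^2-y^2\big)=y^2-\big(y^2-i(i+1)\big)^2,
\]
applied with $|g|=\gamma y^2/M^2$, shows that $\mathrm{var}(h)=(|g|-t_i)(t_{i+1}-|g|)\le\gamma|g|/M^2$. The expected loss of gain on $S''$ is therefore
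\begin{equation}\label{eq:round}
\int_{S''}\mathrm{var}(h)f\le\frac{\omega\rho}{M^3}\le\frac{\omega^2M_\rho}{n}.
\end{equation}

\emph{Step 6: counting.} The function $h$ vanishes outside the remaining blocks and the intervals $S''$. Call these intervals \emph{parts}. Each part has a level $\rho$, with $\rho/2\le f\le5\rho/2$ on it, and there are at most five parts for each piece and level. On a part, $f\ge2\tau$. Before rounding, $h$ is a local average of $s$ within the part. So \eqref{eq:harnack} and $\gamma\le\omega$ show that $h$ is a comparison function.

By \eqref{eq:harnack}, a window that meets a part of level $\rho$ has $p_j\ge c\rho$ and mass at least $c\rho/\omega$. Hence at most $C\omega/\rho_0=CN$ windows meet parts of level above $\rho_0$. They contribute at most $CN$ to $W(h)$.

Now take a part of level $\rho\le\rho_0$. At most six windows contain one of its endpoints. Among the windows inside it, $h$ is non-constant on at most $CM_\rho$, by Step 5. For the other windows inside it, $\sum w_j\le\int|h|\le(2/\rho)\int|h|f$, with integrals over the part. This has expectation at most $C$. The part thus contributes at most $CM_\rho(\rho_0/\rho)^{1/5}$ to $E[W(h)]$.

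Since $n\rho/\omega\ge1$, we have $M_\rho\le2(n/N)^{1/4}(\rho/\rho_0)^{1/4}$. The levels are dyadic and $1/4>1/5$, so
\[
\sum_{\rho\le\rho_0}M_\rho\le\sum_{\rho\le\rho_0}M_\rho(\rho_0/\rho)^{1/5}\le C(n/N)^{1/4}.
\]
Summing over the pieces bounds $E[W(h)]$. Together with \eqref{eq:lowtotal} and \eqref{eq:round}, it also bounds $E[Q(h)]$.\done

\pf{Proof of Theorem \ref{thm:upper}}
A rule with finite compound risk has its residual in $L^2(f)$. Apply Lemma \ref{lem:est} to each realization of the function $h$ from Lemma \ref{lem:approx}, take expectations, and recall that $\omega^2=10^4\log n$.\done

\pf{Proof of Theorem \ref{thm:minimax}}
For the upper bounds, apply Theorem \ref{thm:upper} with $N=k^{4/5}n^{1/5}\le n^{3/5}$, and use $\mathcal C\subset\M_1$. We turn to the lower bounds.

\emph{Step 1: densities.} Fix a real function $\psi(y)=\int\widehat\psi(t)e^{ity}dt$, with $\widehat\psi$ smooth and supported in $[-1,1]$, such that $\psi'(0)=1$. Choose $\delta\in(0,1)$ and $d\ge1$ such that
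\[
\psi'(y)\ge\frac12\quad\text{and}\quad\sum_{j\ne0}|\psi'(y-dj)|\le\frac14\qquad\text{for }y\in[0,\delta].
\]
For a small absolute constant $\epsilon$, let
\[
M=\lceil(n/k)^{1/5}\rceil,\qquad\nu=\sqrt{\log M},\qquad\ell=M/\nu,\qquad\alpha=\epsilon/M^2 .
\]
Note that $M\ge n^{1/10}$ is large. For $\theta\in\{0,1\}^M$, define
\[
P_\theta(x)=\alpha\sum_{j=1}^M\theta_j\psi(\nu x-dj),
\]
and let $f_\theta$ be the density proportional to $(1+P_\theta)\phi_\ell$. We have $|P_\theta^{(i)}|\le C\alpha\nu^i$ for $i=0,1,2$. In particular, $f_\theta\ge\phi_\ell/2$, and the Kullback--Leibler divergence between any two of these densities is at most $C\alpha^2$.

\emph{Step 2: they are normal mixtures.} Put $a=1-\ell^{-2}\ge1/2$ and
\[
\tilde\psi(y)=\int\widehat\psi(t)e^{\nu^2t^2/(2a)}e^{ity}dt,\qquad V_\theta(t)=\alpha\sum_{j=1}^M\theta_j\tilde\psi(\nu t/a-dj).
\]
The function $\tilde\psi$ is real. Two integrations by parts give $|\tilde\psi(y)|\le C\nu^4e^{\nu^2}/(1+y^2)$. Therefore $|V_\theta|\le C\nu^4/M\le1/2$. By construction, $E[V_\theta(ax+\sqrt aZ)]=P_\theta(x)$.

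Under the prior $N(0,\ell^2-1)$, an observation has density $\phi_\ell$, and the posterior at $x$ is $N(ax,a)$. Let $\pi_\theta$ be this prior reweighted by $1+V_\theta$. It follows that the marginal density under $\pi_\theta$ is $f_\theta$.

\emph{Step 3: their Bayes rules lie in $\mathcal C$ and are separated.} The Bayes rule for $\pi_\theta$ has residual
\[
s_\theta(x)=-\frac{f_\theta'(x)}{f_\theta(x)}=\frac{x}{\ell^2}-\frac{P_\theta'(x)}{1+P_\theta(x)}.
\]
We have $|s_\theta'-\ell^{-2}|\le C\alpha\nu^2=C\epsilon\ell^{-2}$. For small $\epsilon$, this gives $0\le s_\theta'\le1$, so the Bayes rule lies in $\mathcal C$.

Suppose that $\theta_j\ne\vartheta_j$. On the interval where $\nu x-dj\in[0,\delta]$, we have $|s_\theta-s_\vartheta|\ge\alpha\nu/4-C\alpha^2\nu\ge\alpha\nu/8$. These intervals are disjoint, have length $\delta/\nu$, and lie in $[0,(d+1)\ell]$. Hence
\begin{equation}\label{eq:sep}
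\int(s_\theta-s_\vartheta)^2\phi_\ell\ge c\,\alpha^2\nu^2\,\frac{\#\{j:\theta_j\ne\vartheta_j\}}{M}.
\end{equation}

\emph{Step 4: $k$ copies.} Let $\Theta=(\theta^1,\ldots,\theta^k)\in\{0,1\}^{kM}$. Independently for each $i$, draw a label $L_i$ uniformly from $\{1,\ldots,k\}$, draw $T_i\sim\pi_{\theta^{L_i}}$, and put $\mu_i=bL_i+T_i$. Let $m_\Theta$ have residual $s_{\theta^l}(x-bl)$ on the interval of points whose nearest neighbor in $\{b,\ldots,kb\}$ is $bl$. Then $m_\Theta\in\M_k$, and $m_\Theta\in\mathcal C$ if $k=1$. Its residual at $X_i$ is bounded by $C(1+|T_i+Z_i|)$. By dominated convergence,
\[
E[R_n(m_\Theta,\bs\mu)]\to\bar v_\Theta=\frac1k\sum_lv(\pi_{\theta^l})\qquad\text{as }b\to\infty .
\]

Reveal the labels to the estimator, and let $Y_i=X_i-bL_i$. The residual $X_i-\widehat\mu_i$ can be written as $\widehat s_{L_i}(Y_i)$, where the functions $\widehat s_1,\ldots,\widehat s_k$ depend on the other $n-1$ pairs $(L_{i'},Y_{i'})$. By orthogonality,
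\[
E[(\widehat\mu_i-\mu_i)^2]\ge\bar v_\Theta+\frac12E\Big[\frac1k\sum_l\int(\widehat s_l-s_{\theta^l})^2\phi_\ell\Big].
\]
By the Varshamov--Gilbert bound, there are at least $2^{kM/8}$ values of $\Theta$ at pairwise Hamming distance at least $kM/8$. By \eqref{eq:sep}, their pairwise squared distances in the norm above are at least $c\alpha^2\nu^2$. The divergences between the corresponding laws of the $n-1$ pairs are at most $Cn\alpha^2\le C\epsilon^2kM$.

Take $\Theta$ uniform on this set. For small $\epsilon$, Fano's inequality (Tsybakov, 2009, Chapter 2) shows that every estimator of $\Theta$ errs with probability at least $1/2$. Applying this to the value of $\Theta$ closest to $\widehat s$, the last expectation is at least $c\alpha^2\nu^2$ on average over $\Theta$, for every $b$. Average over $i$ and let $b\to\infty$. The minimax regret is at least $c\alpha^2\nu^2\ge c(k/n)^{4/5}\log n$.\done

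\pf{Proof of Corollary \ref{cor:loss}}
Let $B=\sqrt{2\log n}$. By Lemma \ref{lem:clip}(i), restricting the infimum to $\M_k\cap\mathcal B_B$ raises its expectation by at most $1/n$. For a rule in this family, the realized loss is
\[
\frac1n\sum_iZ_i^2+\frac1n\sum_i\big(g(X_i)^2-2Z_ig(X_i)\big),
\]
and the second average has mean $Q(g)$. Both $g$ and $g^2$ have supremum and total variation at most $CkB^2$. Each is therefore a signed mixture, of total mass at most $CkB^2$, of the constant function and indicators of open or closed half-lines.

For $\zeta_i=1$ or $\zeta_i=Z_i$, symmetrization and Doob's maximal inequality give
\[
E\Big[\sup_{\text{half-lines }H}\Big|\frac1n\sum_i\big(\zeta_i1(X_i\in H)-E[\zeta_i1(X_i\in H)]\big)\Big|\Big]\le\frac{C}{\sqrt n}.
\]
The expected infimum of the loss is thus at least $\inf_{m\in\M_k}R_n(m,\bs\mu)-Ck\log n/\sqrt n$. Theorem \ref{thm:upper} gives the first claim.

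For the second, fix the penalty. The map $\bs X\mapsto\bs e=\bs X-\widetilde{\bs\mu}$ is permutation equivariant and is a monotone operator (Moreau, 1965). Comparing $\bs X$ with the vector in which $X_i$ and $X_j$ are exchanged gives $(e_i-e_j)(X_i-X_j)\ge0$. So, whatever penalty is chosen, the realized estimate equals $(m(X_1),\ldots,m(X_n))$ for some $m\in\M_1$. Now apply the first claim with $k=1$.\done

\section*{References}
{\small\parindent0pt\parskip4pt

Abadie, A. and M. Kasy (2017). The risk of machine learning. arXiv:1703.10935.

Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM} 44.

Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021). A theory of PAC learnability of partial concept classes. \emph{IEEE Symposium on Foundations of Computer Science}.

Bressan, M., N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen (2025). A fine-grained characterization of PAC learnability. \emph{Conference on Learning Theory}.

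Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. \emph{Annals of Statistics} 37.

Celentano, M. (2019). Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. arXiv:1906.10319.

Davies, P. L. and A. Kovac (2004). Densities, spectral densities and modality. \emph{Annals of Statistics} 32.

Donoho, D. L. and I. M. Johnstone (1995). Adapting to unknown smoothness via wavelet shrinkage. \emph{Journal of the American Statistical Association} 90.

Efron, B. and C. Morris (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. \emph{Journal of the American Statistical Association} 66.

Feng, O. Y., Y.-C. Kao, M. Xu, and R. J. Samworth (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

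Ghosh, S., N. Ignatiadis, F. Koehler, and A. Lee (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.

Ignatiadis, N. and S. Kankanala (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Jiang, Wei (2026). Approximate risk minimization over shrinking-thresholding rules in normal mean estimation. arXiv:2607.06367.

Jiang, Wenhua and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37.

Leeb, H. and B. M. P\"otscher (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. \emph{Econometric Theory} 22.

Lewis, R. M., O. Y. Feng, H. W. J. Reeve, M. Xu, and R. J. Samworth (2025). Learning the score under shape constraints. Preprint.

Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93.

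Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yuan, M. and Y. Lin (2006). Model selection and estimation in regression with grouped variables. \emph{Journal of the Royal Statistical Society B} 68.

Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. \emph{Statistica Sinica} 7.
\par}

\end{document}
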